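# Lagrangian conditions for vector optimization with non-convex generalized Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract** The Jacobian form of the multiplier rule for a locally Lipschitz objective $F:\mathbb R^n\to\mathbb R^l$ uses the whole convex hull of the limiting Jacobians. We ask which convex combinations are needed. Let $l\ge2$ and let $F$ be piecewise smooth, semialgebraic or componentwise a difference of convex functions. We show that it suffices to average matrices which give the same gradient to some weighted sum of the objectives, and to do so in at most $n$ rounds. Only segments of rank at most $l-1$ are used, so for two objectives Clarke's Jacobian can be replaced by a lamination convex hull. The rank cannot be lowered if $n\ge2^{l-2}$, and the number of rounds cannot be lowered if $l=2$. The rule extends to every locally Lipschitz $F$ with $l\ge2$ once the limiting Jacobians are supplemented by certain means over scales. Finally, we treat approximation problems in Banach spaces whose costs are differences of continuous convex functions.

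**Keywords** Non-convex vector optimization · Lagrangian conditions · Generalized Jacobian · Lamination convex hull · Lexicographic derivative

## 1 Introduction

We study the problem (VP)

$$V\text{-}\min\ F(x)\quad\text{subject to}\quad x\in C,$$

in which $C$ is a closed subset of a Banach space $X$ and $F:X\to\mathbb R^l$ is locally Lipschitz. The image space is ordered by a closed convex pointed cone $K$ with non-empty interior, whose dual cone is $K^*$. Until Sect. 4 we take $X=\mathbb R^n$. Three notions are needed to state our question.

- A point $x_0\in C$ is *weakly efficient* if $F(x)-F(x_0)\notin-\operatorname{int}K$ for all $x\in C$.
- The set $\partial_BF(x_0)$ of *limiting Jacobians* consists of the limits of $F'(x_k)$ along points of differentiability $x_k\to x_0$. Its convex hull is Clarke's generalized Jacobian $\partial_CF(x_0)$.
- For a set $S$ of matrices, $\operatorname{co}_rS$ is the smallest set that contains $S$ and contains the segment between any two of its elements whose difference has rank at most $r$. The set $\operatorname{co}_1S$ is the *lamination convex hull* of the calculus of variations (see Müller 1999).

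Dutta and Tammer (2006) proved that a weakly efficient point has a multiplier $v\in K^*\setminus\{0\}$ with

$$0\in\partial_L\langle v,F\rangle(x_0)+N_L(C,x_0),\tag{1}$$

where $\partial_L$ and $N_L$ are the Mordukhovich subdifferential and normal cone. At the end of their Sect. 3 they look for a condition in terms of Jacobians. The chain rule leaves them with an unwanted convex hull, and they judge Clarke's Jacobian unsuitable for the purpose. Condition (1) does in fact give

$$0\in A^{T}v+N_L(C,x_0)\tag{2}$$

for some $A\in\partial_CF(x_0)$ (see Clarke 1983, Theorem 2.6.6). But the convex hull inside the definition of $\partial_CF$ remains, and it can make (2) vacuous. For example, $0\in\partial_CF(0)$ for every even $F$. Nor can this hull simply be dropped, as $F(x)=|x|e$ with $e\in\operatorname{int}K$ shows. So we ask: *which convex combinations of limiting Jacobians does the multiplier rule need?*

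The usual multiplier rules and openness tests based on sets of matrices use convex hulls. This is so in Pourciau (1977) and Clarke (1983), for the pseudo-Jacobians of Jeyakumar and Luc (2008) and Gutú and Jaramillo (2019), and for the Jacobian of Páles and Zeidan (2007). Ioffe (2016) gives a survey. For piecewise smooth maps with $n=l$ there are also tests based on signs of determinants (Scholtes 2012). The non-convex sets of Jacobians of Nesterov (2005) and Khan and Barton (2015) are our starting point, but they do not by themselves contain a matrix satisfying (2). The closest result that we know on non-convex hulls of gradients is due to Kirchheim and Székelyhidi (2008). They show that the essential range of the gradient of a Lipschitz map from a planar domain to the plane has a connected rank-one convex hull. We know of no earlier multiplier rule involving lamination hulls.

Call it one *round* to average matrices $A_j$ for which $A_j^{T}u$ is independent of $j$ for some weight $u\ne0$. Our answer, for $l\ge2$, is as follows.

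- If $F$ is piecewise smooth, semialgebraic or componentwise a difference of convex functions, then (2) holds with a matrix obtained from $\partial_BF(x_0)$ in $n$ rounds. In particular $A\in\operatorname{co}_{l-1}\partial_BF(x_0)$. For arbitrary locally Lipschitz $F$ the same holds with $\partial_BF(x_0)$ replaced by a set $JF(x_0)\subseteq\partial_CF(x_0)$ (Theorem 3.2).
- The rank $l-1$ is optimal for every cone $K$ if $n\ge2^{l-2}$. The number $n$ of rounds is optimal if $l=2$ (Theorems 3.3 and 3.4).
- For each $l$ there are problems in which the new rule excludes a point that Clarke's Jacobian does not. For $l=2$ it can exclude a point that even the polyconvex hull of $\partial_BF(x_0)$ does not (Examples 3.1 and 3.2).

These conditions are deduced from (1). The new fact is that every Mordukhovich subgradient of a weighted sum comes from a matrix of this special kind (Theorem 3.1).

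## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\partial^F$ for the Fréchet subdifferential and $T(C,x_0)$ for the contingent cone. The symbols $\partial_a$ and $N_a$ denote the approximate subdifferential and normal cone of Ioffe (1989).

**Lemma 2.1** (Dutta and Tammer 2006, Theorems 3.2 and 3.3) *Let $x_0$ be weakly efficient for (VP). If $X=\mathbb R^n$, then (1) holds for some $v\in K^*\setminus\{0\}$. In an arbitrary Banach space the same is true with $\partial_a$ and $N_a$ in place of $\partial_L$ and $N_L$.*

**Definition 2.1** For a compact set $S\subset\mathbb R^{l\times n}$ put $S^{[0]}=S$ and

$$S^{[k+1]}=\bigcup_{u\in\mathbb R^l\setminus\{0\},\ q\in\mathbb R^n}\operatorname{co}\{A\in S^{[k]}:A^{T}u=q\}.$$

**Lemma 2.2** *The sets $S^{[k]}$ are compact, increase with $k$ and lie in $\operatorname{co}_{l-1}S$. Let $S_j$ be uniformly bounded compact sets such that all cluster points of sequences $A_j\in S_j$ lie in $S$. Then all cluster points of sequences $A_j\in S_j^{[k]}$ lie in $S^{[k]}$.*

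*Proof* Monotonicity is clear. By Carathéodory's theorem, an element of $S^{[1]}$ is a convex combination of $ln+1$ elements of $S$ with a common value of $A^Tu$, where $|u|=1$. Passing to subsequences gives compactness and the last assertion for $k=1$, and induction gives them for all $k$.

Two matrices with the same value of $A^Tu$ differ by a matrix of rank at most $l-1$. Hence $\operatorname{co}_{l-1}S$ meets each set $\{A:A^Tu=q\}$ in a convex set, and $S^{[k]}\subseteq\operatorname{co}_{l-1}S$ follows by induction. □

To cover maps without directional derivatives we average over scales. The use of invariant means to linearize Lipschitz maps goes back to Lindenstrauss (1964). Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Our results hold for every choice of $\mathcal U$.

**Definition 2.2** If $F$ is Lipschitz near $x$, its *mean derivative* at $x$ is

$$F_x(h)=\lim_{k\to\mathcal U}\frac1k\int_k^{2k}e^{s}\,[F(x+e^{-s}h)-F(x)]\,ds,\qquad h\in\mathbb R^n.$$

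This is the directional derivative whenever the latter exists.

Call a subspace $E$ *flat* for a positively homogeneous map $G$ if $G(x+h)=G(x)+G(h)$ for all $x\in\mathbb R^n$ and $h\in E$. In this case $G$ is linear on $E$.

**Lemma 2.3**

(i) *$F_x$ is positively homogeneous and inherits any Lipschitz constant of $F$ near $x$.*

(ii) *If $p\in\partial^F\langle u,F\rangle(x)$, then $\langle u,F_x(h)\rangle\ge\langle p,h\rangle$ for all $h$.*

(iii) *Let $G$ be Lipschitz and positively homogeneous, let $E$ be flat for $G$, and let $\omega\in\mathbb R^n$. Then $E+\mathbb R\omega$ is flat for $G_\omega$, and $G_\omega=G$ on $E$.*

*Proof* Replacing $h$ by $e^{-a}h$ produces the factor $e^{-a}$ and shifts the interval of integration by $a$. The shift changes the mean by $O(1/k)$, which proves homogeneity. The rest of (i), and (ii), follow from the corresponding inequalities for difference quotients.

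For (iii), let $h\in E$ and $\sigma\in\mathbb R$. As $t\downarrow0$,

$$G(\omega+t(x+h+\sigma\omega))=(1+t\sigma)\,G(\omega+tx)+tG(h)+O(t^2).$$

Hence $G_\omega(x+h+\sigma\omega)=G_\omega(x)+G(h)+\sigma G(\omega)$, which gives both claims. □

**Definition 2.3** Let $\mathcal DF(x)$ be the smallest family of maps that contains $F_x$ and, with each member $G$, all the maps $G_\omega$, $\omega\in\mathbb R^n$. Let $\partial_{\rm lex}F(x)$ be the set of its linear members. Let $JF(x_0)$ be the set of all limits of sequences $A_k\in\partial_{\rm lex}F(x_k)$ with $x_k\to x_0$.

By Lemma 2.3 these sets are non-empty and $JF(x_0)$ is compact. When all the iterated directional derivatives exist, $\partial_{\rm lex}F(x)$ is the set of lexicographic derivatives of Nesterov (2005).

**Definition 2.4** A locally Lipschitz map $F$ is *structured* near $x_0$ if one of the following holds on an open ball around $x_0$:

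(a) each component of $F$ is a difference of two convex functions;

(b) $F$ is semialgebraic;

(c) $F$ is piecewise smooth, that is, a continuous selection of finitely many $C^1$ maps.

For structured maps the ultrafilter plays no role. Case (c) of the next lemma is essentially due to Khan and Barton (2015).

**Lemma 2.4** *Let $Z$ be a compact set containing $F'(y)$ for almost all $y$ near $x_0$. Then $JF(x_0)\subseteq\operatorname{co}Z$, and $JF(x_0)\subseteq Z$ if $F$ is structured near $x_0$. Consequently*

$$\partial_BF(x_0)\subseteq JF(x_0)\subseteq\partial_CF(x_0),$$

*with equality on the left if $F$ is structured near $x_0$.*

*Proof* Let $x$ be near $x_0$ and put $G=F_x$. We show that $G'\in\operatorname{co}Z$ almost everywhere. In the structured case we show that $G$ is of the same type as $F$ and that $G'\in Z$ almost everywhere. The argument can then be repeated with $G$ in place of $F$, and so it applies to every member of $\mathcal DF(x)$.

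Put $Q_t(h)=(F(x+th)-F(x))/t$, so that $Q_t'(h)=F'(x+th)$. On a fixed ball, the Lipschitz maps whose derivative lies almost everywhere in $\operatorname{co}Z$ form a convex set which is closed under uniform convergence. This set contains $Q_t$ for small $t$. It therefore contains the averages in Definition 2.2 for large $k$, and their limit $G$.

In cases (a)–(c), $G$ is the directional derivative and is of the same type as $F$. In case (a), $Q'_{1/k}\to G'$ almost everywhere by Rockafellar (1970, Theorem 24.5), so $G'\in Z$ almost everywhere.

In case (b), almost every ray from $x$ meets the semialgebraic null set of non-differentiability in finitely many points. Along such a ray, $t\mapsto F'(x+th)$ is bounded and semialgebraic, so it converges as $t\downarrow0$. By dominated convergence the limit is $G'(h)$ for almost all $h$, and we conclude as in case (a).

In case (c), $G$ is a continuous selection of the derivatives at $x$ of those pieces which agree with $F$ on open sets accumulating at $x$ (Scholtes 2012, Sect. 4.1). These derivatives lie in $Z$.

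For the last assertion, take for $Z$ the closure of $\{F'(y):|y-x_0|<\delta\}$ and let $\delta\downarrow0$. The left inclusion holds because $F_x=F'(x)$ at points of differentiability. □

We also need a standard consequence of the fixed point theorem of Kakutani (1941).

**Lemma 2.5** *Let $\Phi$ map the ball $\{|q|\le R\}$ of a Euclidean space to non-empty convex subsets of that space, and let its graph be compact. If $\langle y,q\rangle>0$ whenever $|q|=R$ and $y\in\Phi(q)$, then $0\in\Phi(q)$ for some $q$.*

*Proof* By compactness, $\langle y,q\rangle$ has a positive lower bound for $y\in\Phi(q)$ and $|q|$ near $R$. So for small $\tau>0$ the map $q\mapsto q-\tau\Phi(q)$ sends the ball into itself, and it has a fixed point. □

## 3 Main results

The main step is the following lemma. Its induction on flat directions is in the manner of the dimension reduction of Federer (1970). When a weighted sum has a strict minimum, we use a second weighted sum to produce a family of other weighted sums with non-strict minima. Lemma 2.5 then selects one member of this family.

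**Lemma 3.1** *Let $l\ge2$, let $F$ be Lipschitz near $\bar x$, and put $S=\operatorname{cl}\partial_{\rm lex}F(\bar x)$. Let $G\in\mathcal DF(\bar x)$ have a flat subspace $E$ of codimension $d$. Suppose that $v\ne0$ and*

$$\langle v,G(x)\rangle\ge\langle p,x\rangle\qquad\text{for all }x\in\mathbb R^n.$$

*Then there is $A\in S^{[d]}$ such that $A^Tv=p$ and $A=G$ on $E$.*

*Proof* We use induction on $d$, simultaneously for all $G$, $E$, $v$ and $p$. If $d=0$, then $G$ is linear and we take $A=G$.

Let $d\ge1$, and put $V=E^\perp$ and $f=\langle v,G\rangle-\langle p,\cdot\rangle$. The function $f$ is non-negative and linear on $E$. So it vanishes on $E$ and is invariant under translations by $E$.

Suppose first that $f(\omega)=0$ for some $\omega\in V\setminus\{0\}$. Then $p\in\partial^F\langle v,G\rangle(\omega)$. By Lemma 2.3 the induction hypothesis applies to $G_\omega$, $E+\mathbb R\omega$, $v$ and $p$. It gives the required matrix in $S^{[d-1]}\subseteq S^{[d]}$.

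Suppose now that $f>0$ on $V\setminus\{0\}$. Then $M=\{x\in V:f(x)=1\}$ is compact. Since $l\ge2$, we can choose $w\in\mathbb R^l$ linearly independent of $v$. Choose $r\in E$ with $\langle w,G(h)\rangle=\langle r,h\rangle$ for $h\in E$. The function $g=\langle w,G\rangle-\langle r,\cdot\rangle$ is also invariant under translations by $E$. Define the continuous function

$$c(q)=\max_{x\in M}\,[\langle q,x\rangle-g(x)],\qquad q\in V,$$

and put

$$u(q)=w+c(q)v\ne0,\qquad b(q)=r+c(q)p+q.$$

Consider the function

$$g+c(q)f-\langle q,\cdot\rangle=\langle u(q),G\rangle-\langle b(q),\cdot\rangle .$$

It is non-negative on $M$, hence on $V$ by homogeneity, and hence on $\mathbb R^n$ by invariance. It vanishes at some $\omega\in M$. Thus $b(q)\in\partial^F\langle u(q),G\rangle(\omega)$. We apply Lemma 2.3 and the induction hypothesis to $G_\omega$, $E+\mathbb R\omega$, $u(q)$ and $b(q)$. They show that

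$$S_q=\{A\in S^{[d-1]}:\ A^Tu(q)=b(q),\ A=G\text{ on }E\}$$

is non-empty for every $q\in V$. By Definition 2.1, $\operatorname{co}S_q\subseteq S^{[d]}$. It remains to find a zero of the map

$$\Phi(q)=\{A^Tv-p:A\in\operatorname{co}S_q\}.$$

The values of $\Phi$ lie in $V$, because $\langle A^Tv-p,h\rangle=f(h)=0$ for $h\in E$. They are non-empty and convex. Over any closed ball the graph of $\Phi$ is compact, by the continuity of $c$, the compactness of $S^{[d-1]}$ and Carathéodory's theorem.

Choose $R$ larger than both the Lipschitz constant of $g$ and $|r|+\max\{|A^Tw|:A\in\operatorname{co}S\}$. Let $|q|=R$. Testing the maximum with $x=q/f(q)$ gives

$$c(q)\ge\frac{|q|^2-g(q)}{f(q)}>0.$$

For $A\in\operatorname{co}S_q$, the equation $A^Tu(q)=b(q)$ reads

$$c(q)\,(A^Tv-p)=q+r-A^Tw.$$

The right-hand side has a positive inner product with $q$. Hence $\langle y,q\rangle>0$ for all $y\in\Phi(q)$, and Lemma 2.5 completes the proof. □

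**Theorem 3.1** *Let $l\ge2$ and let $F:\mathbb R^n\to\mathbb R^l$ be Lipschitz near $x_0$. For every $v\ne0$,*

$$\partial_L\langle v,F\rangle(x_0)\subseteq\{A^Tv:A\in JF(x_0)^{[n]}\}.$$

*In particular, if every matrix in $JF(x_0)^{[n]}$ is surjective, then $F$ is metrically regular around $x_0$.*

*Proof* Let $p=\lim p_k$ with $p_k\in\partial^F\langle v,F\rangle(x_k)$ and $x_k\to x_0$. By Lemma 2.3(ii) we may apply Lemma 3.1 to $G=F_{x_k}$ and $E=\{0\}$. This gives $A_k\in(\operatorname{cl}\partial_{\rm lex}F(x_k))^{[n]}$ with $A_k^Tv=p_k$. By Lemma 2.2, a cluster point $A$ of $(A_k)$ lies in $JF(x_0)^{[n]}$, and $A^Tv=p$.

The last assertion follows from the Mordukhovich criterion. It says that $F$ is metrically regular around $x_0$ if $0\notin\partial_L\langle v,F\rangle(x_0)$ for all $v\ne0$ (Rockafellar and Wets 1998, 9.24 and 9.43). □

**Theorem 3.2** *Let $X=\mathbb R^n$ and $l\ge2$, and let $x_0$ be weakly efficient for (VP). Then there are $v\in K^*\setminus\{0\}$ and $A\in S^{[n]}\subseteq\operatorname{co}_{l-1}S$ such that*

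$$0\in A^Tv+N_L(C,x_0),$$

*where $S$ may be taken to be*

(i) *$JF(x_0)$, for every locally Lipschitz $F$;*

(ii) *$\partial_BF(x_0)$, or any compact set containing $F'(y)$ for almost all $y$ near $x_0$, if $F$ is structured near $x_0$;*

(iii) *$\operatorname{cl}\partial_{\rm lex}F(x_0)$, if $F$ is directionally differentiable at $x_0$.*

*Proof* Lemma 2.1 and Theorem 3.1 give (i), and Lemma 2.4 then gives (ii).

For (iii), let $G=F_{x_0}$. Suppose that $G(h)\in-\operatorname{int}K$ for some $h\in T(C,x_0)$. Take $t_k\downarrow0$ and $h_k\to h$ with $x_0+t_kh_k\in C$. Since $F$ is Lipschitz, $(F(x_0+t_kh_k)-F(x_0))/t_k\to G(h)$, which contradicts weak efficiency. Hence $0$ is weakly efficient for $G$ on $T(C,x_0)$, and we apply (i) to this problem.

By Definition 2.3, $JG(0)\subseteq\operatorname{cl}\partial_{\rm lex}F(x_0)$. Finally, $N_L(T(C,x_0),0)\subseteq N_L(C,x_0)$ by Rockafellar and Wets (1998, Proposition 6.27). □

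**Remark 3.1** Let $F$ be structured, and suppose that the difference of any two distinct limiting Jacobians is surjective. Then no averaging takes place, and (2) holds with $A\in\partial_BF(x_0)$.

We turn to sharpness. The maps in the next lemma are cones over Hopf-type maps built from Clifford systems. Cones of this kind were used by Lawson and Osserman (1977).

**Lemma 3.2** *Let $m\ge1$ and $n=2^{m-1}$. There is an even, positively homogeneous, semialgebraic map $\Gamma:\mathbb R^n\to\mathbb R^m$, smooth off the origin, such that $\Gamma'(x)$ and $\Gamma'(x)-\Gamma'(y)$ have rank $m$ for all distinct unit vectors $x,y$.*

*Proof* There are symmetric $n\times n$ matrices $P_1,\dots,P_m$ with $P_i^2=I$ and $P_iP_j=-P_jP_i$ for $i\ne j$. Indeed, start with $P_1=(1)$. To pass from $m$ to $m+1$, replace each $P_i$ by $\begin{pmatrix}0&P_i\\P_i&0\end{pmatrix}$ and add $\begin{pmatrix}I&0\\0&-I\end{pmatrix}$.

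Put $\Gamma_i(x)=\langle P_ix,x\rangle/|x|$ and $\Gamma(0)=0$. Fix a unit vector $u\in\mathbb R^m$ and let $P=\sum u_iP_i$, so that $P^2=I$. For $|x|=1$ and $s=\langle Px,x\rangle\in[-1,1]$ we have

$$z:=\Gamma'(x)^Tu=(2P-sI)x,\qquad\langle Pz,z\rangle=(4+s^2)s-4s=s^3.$$

The matrix $2P-sI$ is invertible, so $z\ne0$. Moreover, $z$ determines $s$ and therefore $x$. Since $u$ was arbitrary, both rank statements follow. □

**Theorem 3.3** *Let $l\ge2$ and $n\ge2^{l-2}$, and let $K$ be any cone as in (VP). There is a semialgebraic Lipschitz map $F:\mathbb R^n\to\mathbb R^l$ such that $0$ is weakly efficient on $C=\mathbb R^n$, but*

$$A^Tv\ne0\qquad\text{for all }A\in\operatorname{co}_{l-2}\partial_BF(0)\text{ and }v\in K^*\setminus\{0\}.$$

*If $n=2^{l-2}$, one can arrange that $\langle v,F\rangle$ is a norm for every $v\in K^*\setminus\{0\}$.*

*Proof* Extra variables only add zero columns, so let $n=2^{l-2}$. Take $\Gamma$ from Lemma 3.2 with $m=l-1$. Complete $e\in\operatorname{int}K$ to a basis $e,e_1,\dots,e_{l-1}$, and put

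$$F(x)=|x|\,e+\varepsilon\sum_{i=1}^{l-1}\Gamma_i(x)\,e_i.$$

There is a constant $\kappa$ with $|\langle v,e_i\rangle|\le\kappa\langle v,e\rangle$ for all $v\in K^*$. On the unit sphere, the Hessian of $|x|$ is the projection onto $x^\perp$, while the Hessians of the $\Gamma_i$ are bounded and annihilate $x$. So for small $\varepsilon>0$, every $\langle v,F\rangle$ with $v\in K^*\setminus\{0\}$ is positive off the origin and convex. (For $n=1$ convexity follows from positivity.) These functions are even, hence norms, and $0$ is weakly efficient.

We have $\partial_BF(0)=\{F'(x):|x|=1\}$. By Lemma 3.2, distinct elements of this set differ by a matrix of rank at least $l-1$. The set therefore equals its hull $\operatorname{co}_{l-2}$. Finally, Euler's identity gives $\langle F'(x)^Tv,x\rangle=\langle v,F(x)\rangle>0$. □

**Theorem 3.4** *Let $l=2$ and $n\ge1$, and let $K$ be any cone as in (VP). There is a piecewise linear map $F:\mathbb R^n\to\mathbb R^2$ such that $0$ is weakly efficient on $C=\mathbb R^n$, but $A^Tv\ne0$ for all $A\in\partial_BF(0)^{[n-1]}$ and $v\in K^*\setminus\{0\}$.*

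*Proof* Choose pairwise linearly independent vectors $k_1,\dots,k_n\in\operatorname{int}K$ and put $F(x)=\sum|x_i|k_i$. Then $0$ is weakly efficient. Let $A(s)$ be the matrix with columns $s_ik_i$, so that $\partial_BF(0)=\{A(s):s\in\{-1,1\}^n\}$.

A weight $u\ne0$ is orthogonal to at most one $k_i$. Hence matrices $A(s)$ with a common value of $A(s)^Tu$ differ in at most one coordinate of $s$. By induction, every element of $\partial_BF(0)^{[j]}$ is of the form $A(s)$ with at most $j$ coordinates of $s$ different from $\pm1$. But $A(s)^Tv=0$ with $v\in K^*\setminus\{0\}$ forces $s=0$. □

**Remark 3.2** Statement (ii) of Theorem 3.2, in its almost everywhere form, fails for general Lipschitz maps. Take Tartar's four matrices $\pm\operatorname{diag}(1,3)$ and $\pm\operatorname{diag}(3,-1)$. Their rank-one convex hull contains $0$ (see Müller 1999). Let $Z$ be the union of closed balls of a common small radius around them. The elements of $Z$ are invertible, and so are differences of elements from different balls. Hence $Z^{[k]}=Z=-Z$ for all $k$.

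By Müller and Šverák (2003, Theorem 3.1), if $0$ lies in the rank-one convex hull of a compact subset of a bounded open set of matrices, then some Lipschitz map on the closed unit disc $C$ vanishes on the boundary and has its gradient in that open set almost everywhere. Take such a map $F$ for $\operatorname{int}Z$, extend it by zero, and fix $v\in K^*\setminus\{0\}$. After replacing $F$ by $-F$ if necessary, $\langle v,F\rangle$ attains its minimum over $C$ at an interior point. This point is weakly efficient, yet no $A\in Z$ satisfies (2) with a non-zero multiplier.

We do not know whether the rank-one convex hull or the quasiconvex hull of $\partial_BF(x_0)$ suffices for all Lipschitz maps into $\mathbb R^2$.

The next two examples compare Theorem 3.2 with larger hulls.

**Example 3.1** Let $l\ge2$ be arbitrary, and take $F=\Gamma$ from Lemma 3.2 with $m=l$ and $C=\mathbb R^n$. Since $F$ is even, $0\in\partial_CF(0)$. So the rule with Clarke's Jacobian holds at the origin for every $v$. On the other hand, $\partial_BF(0)^{[n]}=\partial_BF(0)$ consists of surjective matrices. Thus $F$ is metrically regular around $0$, and Theorem 3.2 excludes the origin for every $K$.

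**Example 3.2** The *polyconvex hull* of a set of matrices consists of those convex combinations whose minors are the corresponding convex combinations of minors. We show that for $l=2$ it can give a strictly weaker test than Theorem 3.2.

Let $D(a,b)$ be the $2\times3$ matrix formed by $\operatorname{diag}(a,b)$ and a zero column. Let $H$ be the union of the segments joining $D(-1,-1)$ to

$$D(2,-1),\qquad D(-1,2),\qquad D(-4,-4).$$

In the $(a,b)$-plane, $H$ meets each horizontal or vertical line in a convex set. Hence $H^{[1]}=H$. Also $0\notin H$.

Let $s\mapsto(B(s)\ \,0)$ be a smooth path in $H$ which is constant on $(-\infty,-1]$ and on $[0,\infty)$, and which rests for a while at each of the three endpoints. Following the slow-variation idea of John (1961), put

$$F(y,t)=B\big(\varepsilon\log(|y|/|t|)\big)\,y,\qquad(y,t)\in\mathbb R^2\times\mathbb R,$$

extended by continuity. This map is positively homogeneous and smooth off the origin. The derivative of $B$ contributes only where $|y|<|t|$, so $F'=(B\ \,0)+O(\varepsilon)$ uniformly. Therefore $JF(0)=\partial_BF(0)$ lies within $O(\varepsilon)$ of $H$ and contains the three endpoints.

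Let $C=\mathbb R^3$, and let $K^*$ be generated by $(2,1)$ and $(1,2)$. Then $A^Tv\ne0$ for all $A\in H$ and $v\in K^*\setminus\{0\}$. By Lemma 2.2, the same is true for all $A\in JF(0)^{[3]}$ if $\varepsilon$ is small. So Theorem 3.2 excludes the origin. However, the weights $\frac49,\frac49,\frac19$ average both the three endpoints and their $2\times2$ minors to zero. Thus the zero matrix lies in the polyconvex hull of $\partial_BF(0)$.

## 4 Applications to approximation problems

Let $X$ now be an arbitrary Banach space. The approximation problems of Dutta and Tammer (2006, Sect. 4) have objectives of the form

$$F_i(x)=f_i(x)+\alpha_i\|T_ix-a^i\|_i^{\beta_i},\qquad i=1,\dots,l.\tag{3}$$

Here $T_i$ is a bounded linear operator into a Banach space with norm $\|\cdot\|_i$, $\alpha_i\ge0$ and $\beta_i\ge1$. We assume that each cost $f_i$ is a difference of continuous convex functions. This allows both attracting and repelling facilities, and the closed set $C$ may describe forbidden regions.

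For a finite dimensional subspace $V\subseteq X$, let $\partial_B^VF(x_0)$ be the set of limits, along $x_k\to x_0$, of derivatives at $0$ of the maps $V\ni h\mapsto F(x_k+h)$. The Jacobian of Páles and Zeidan (2007) consists of the operators whose restriction to each $V$ lies in the convex hull of this set.

**Theorem 4.1** *Let $l\ge2$, and let each component of $F:X\to\mathbb R^l$ be a difference of continuous convex functions, as in (3). If $x_0$ is weakly efficient for (VP), then there are $v\in K^*\setminus\{0\}$ and a bounded linear operator $A:X\to\mathbb R^l$ such that*

$$0\in A^*v+N_a(C,x_0)$$

*and, for every finite dimensional subspace $V$,*

$$A|_V\in\operatorname{cl}\operatorname{co}_{l-1}\partial_B^VF(x_0).$$

*Proof* Lemma 2.1 gives $v\in K^*\setminus\{0\}$ and $x^*\in\partial_a\langle v,F\rangle(x_0)$ with $-x^*\in N_a(C,x_0)$. Fix a finite dimensional subspace $W$, of dimension $d$.

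By the definition of $\partial_a$, there are points $x_k\to x_0$ and Dini subgradients $p_k$ at $0$ of the functions $W\ni h\mapsto\langle v,F(x_k+h)\rangle$ such that $p_k\to x^*|_W$. These functions are locally Lipschitz on a finite dimensional space, so the $p_k$ are Fréchet subgradients.

The maps $W\ni h\mapsto F(x_k+h)$ are structured. By Theorem 3.1 and Lemma 2.4, $p_k=B_k^*v$ with $B_k\in S_k^{[d]}$, where $S_k$ is the set of limiting Jacobians of the $k$th map at $0$. Cluster points of sequences from $S_k$ lie in $\partial_B^WF(x_0)$. Lemma 2.2 therefore gives

$$B_W\in\operatorname{co}_{l-1}\partial_B^WF(x_0)\qquad\text{with}\qquad B_W^*v=x^*|_W.$$

The components of $B_W$ are bounded in norm by a local Lipschitz constant of $F$. Extend them to $X$ by the Hahn–Banach theorem, and let $A$ be a componentwise weak* cluster point of the resulting net, indexed by $W$. Then $A^*v=x^*$.

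If $V\subseteq W$, restriction to $V$ maps $\partial_B^WF(x_0)$ into $\partial_B^VF(x_0)$ and does not increase ranks. Hence $B_W|_V\in\operatorname{co}_{l-1}\partial_B^VF(x_0)$, and passing to the cluster point completes the proof. □

**Remark 4.1** Let $K=\mathbb R^l_+$ and $n=2^{l-2}$. Then the objectives in Theorem 3.3 are norms, so they are of the form (3) with zero costs. Thus the rank $l-1$ is optimal already for pure location problems. In particular, rank-one averaging suffices for any two norms, but it fails for three suitably chosen norms in the plane.

**Example 4.1** Let $X=C=\mathbb R^2$ and $K=\mathbb R^2_+$, and let

$$F(x)=\big(|x_1|-|x_2|,\ |x_1+x_2|-|x_1-x_2|\big).$$

This is of the form (3) with costs $f=(-|x_2|,\,-|x_1-x_2|)$.

The origin satisfies the necessary condition of Dutta and Tammer (2006, Theorem 4.1), which treats the cost and the norm terms separately. Indeed, for $v=(1,1)$ we have $(1,0)\in\partial_L\langle v,f\rangle(0)$, and this vector is cancelled by the subgradient $(-1,0)$ of $|x_1|$. The origin also satisfies (2) with $A=0\in\partial_CF(0)$.

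However, all eight limiting Jacobians at the origin have determinant $2$, and the determinant is affine along segments of rank one. Every matrix in $\operatorname{co}_1\partial_BF(0)$ is therefore invertible, and Theorem 3.2 shows that the origin is not weakly efficient.
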